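# Competing Fleets Can Emulate a Monopolist: Multi-Homing and a Logarithmic Price of Fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When riders are split between competing Mobility-on-Demand platforms, the system costs more to run than a monopoly. We determine how much of this *Price of Fragmentation* remains when a fraction $\epsilon$ of riders accept any platform, and a market maker allocates these riders and the empty trips. Our model is station-based, with exogenous demand and independent rider preferences.

For $k$ firms with spatially uniform market shares, we give a local online rule under which the separate fleets reproduce the vehicle movements of any monopolist, on any network, for arbitrary time-varying demand and travel times. With $b$ spare vehicles per station, each rider goes unserved with probability at most $\mathrm{poly}(b)\,e^{-\Gamma b}$, whatever the size of the network, the fleet or the horizon. The explicit exponent $\Gamma$ is optimal in the worst case, and for a duopoly the rule is exactly minimax for every $b$.

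Consequently, for fixed $\epsilon>0$, fragmentation at demand scale $\theta$ costs at most the equivalent of $(1+o(1))\log\theta/\Gamma$ vehicles per station, and this constant cannot be improved. On every fixed network with evenly spaced requests and a large enough penalty for lost riders, the price has order $\epsilon^{-1}\log(1+\epsilon\sqrt\theta)$ for $\epsilon\le 1/2$. If shares instead vary by route, it drops from linear to logarithmic at a threshold given by a linear program.

## 1 Introduction

In many cities, Mobility-on-Demand (MoD) service is supplied by several platforms that share the streets but not their vehicles. This competition has an operating cost. A rider can be stranded next to an idle car of the wrong brand, so each firm needs its own reserves and its own empty trips.

Séjourné, Samaranayake and Banerjee [1] named this cost the Price of Fragmentation (PoF). They split a demand of size $\theta$ at random between firms, and compared the ex-post rebalancing cost with that of a monopolist. Under uniform market shares, the excess either vanishes or grows like $\sqrt\theta$, depending on the degeneracy of a linear program. Under non-uniform shares it can grow linearly. They closed by asking for mechanisms that remove the loss without merging the firms. As candidates they suggested multi-homing, a market maker who steers part of the demand, and limited resource pooling.

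Two features make such mechanisms hard to analyze. First, decisions are made in real time, while demand shifts and vehicles are in transit. Second, the fleets are closed. Giving a flexible rider to the firm with too many cars at her origin also sends that firm's car to her destination, so each station's corrections become another station's disturbances. We show that under the obvious rule these disturbances can accumulate.

We give a rule under which they never do. Each station corrects its own imbalance, yet the owners of the vehicles on the road remain exactly independent of each other and of every station's stock. The problem on an arbitrary network then reduces to a problem about one station.

### 1.1 Summary of our Results

We consider $k$ firms and riders whose preferences are drawn independently. A rider is either loyal to one firm or, with probability $\epsilon$, accepts all of them. Until the last item, market shares are the same on all routes.

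* **Emulation (Theorems 1 and 2).** With $b$ extra vehicles per station, the firms can execute any monopolist's schedule, movement for movement. Each rider is missed with probability at most $C_k(b+1)^{-1}e^{-\epsilon b/2k}$. The rule needs the preference probabilities and the stock at the rider's own station, but no forecast of demand or travel times. A similar bound holds when drivers multi-home instead of riders.
* **Optimality (Theorem 3).** We find the best worst-case exponent $\Gamma$ for every $k$. For $k=2$ we find the exact minimax miss probability.
* **The worst-case PoF (Theorem 4).** We count vehicles, empty driving and lost riders. For fixed $\epsilon>0$, the worst-case PoF is asymptotically the cost of $\log\theta/\Gamma$ vehicles per station, provided that losing a rider costs more than a vehicle does for one trip. The lower bound applies to all policies.
* **The PoF of every network (Theorem 5).** In a timed version of the model of [1], with evenly spaced requests and costly lost riders, the PoF has order $\epsilon^{-1}\log(1+\epsilon\sqrt\theta)$, uniformly in $0\le\epsilon\le1/2$.
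* **Heterogeneous shares (Theorems 6 and 7).** In the same timed model, with positive route-dependent shares, the PoF is $\Theta(\theta)$ below an explicit threshold $\epsilon^*$ and $\Theta(\log\theta)$ above it.

For example, take two equal firms and let a third of riders multi-home. Then 14 spare vehicles per station keep every rider's miss probability below $0.1\%$, in any city and at any demand volume.

### 1.2 Related Work

After [1], the cost of fragmentation was estimated from trip data by Kondor et al. [2]. Zhou et al. [3] study third-party integrators in an equilibrium model, and Jiao and Ramezani [4] propose real-time referrals between two platforms. We are not aware of earlier guarantees that hold uniformly over networks and demand processes.

The value of limited flexibility is a classical theme [5, 6], as is the square-root cost of separate safety stocks [7]. The closest control result is that of Banerjee, Kanoria and Qian [8]. For a fixed closed network under a strict Hall condition, they show that a scaled MaxWeight policy attains the optimal exponent of lost demand. Their main model has stationary demand and instantaneous trips, and our exponent has a max-min form like theirs. Kanoria and Qian [9] obtain polynomially small losses for slowly varying demand. Our emulation bounds are non-asymptotic and allow any schedule. In that generality the MaxWeight-type rule fails (Proposition 2).

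Our rule builds on known ideas. Independence between a queue's output and its state is the content of Burke's theorem and of quasi-reversibility [10, 11]. The one-arrival, one-departure case of our sampling formula (4) is the device that Li, Khisti and Mahajan [12] use to hide an i.i.d. load behind a single battery. Our duopoly reserve distribution is a truncation of the geometric noise used in differential privacy [13]. The proof of Theorem 6 adapts the self-balancing walk of Alweiss, Liu and Sawhney [14], with weights that travel with the vehicles.

## 2 Setting and Preliminaries

### 2.1 Basic setting

**Schedules.** The city has $N$ stations. A monopolist starts with finitely many vehicles, all idle, and $n_v$ denotes its current number of idle vehicles at station $v$. Its operations are recorded by a *schedule*, a finite or infinite sequence of events of two kinds.

* At a *departure*, a movement (a ride or an empty trip) starts from a station $v$ with $n_v\ge1$, and $n_v$ falls by one.
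* At an *arrival*, a movement in progress ends at a station $w$, and $n_w$ rises by one.

**Riders.** There are $k\ge2$ firms, with market shares $\rho_i>0$ that sum to one. Let $0\le\epsilon<1$. Each rider is loyal to firm $i$ with probability $q_i=(1-\epsilon)\rho_i$, and accepts all firms with probability $\epsilon$. We write $A$ for the set of firms she accepts. Preferences are independent of each other, and of the requests and travel times. Any firm can make an empty trip.

**Emulation.** An *emulation with $b$ spares* adds $b$ vehicles at each station and gives every vehicle a permanent owner, possibly at random. It sees the events one at a time. At each departure it observes $A$ and picks an idle vehicle at the origin to make the movement. If the owner is not in $A$, the ride is *missed*: the rider is lost and the vehicle drives the route empty.

The monopolist's schedule may be random, but it does not depend on preferences or owners. We therefore condition on it and treat it as deterministic. Let $\delta_b^*$ be the infimum, over emulations with $b$ spares, of the supremum of the miss probability over all schedules and all rides.

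### 2.2 The Price of Fragmentation

A *market* specifies the stations, a random stream of timed requests, the permitted empty trips, and the travel times. Travel times do not depend on which vehicle makes a trip. A *policy* chooses a fleet size, initial locations, and (possibly random) owners. It then decides online which idle vehicle at the origin, if any, to send along each request's route, and which other empty trips to make.

A policy pays $h>0$ per vehicle per unit time, $1$ per unit of empty driving time, and $\ell>0$ per unserved rider. Its cost is the upper limit of its expected payment per unit time.

**Definition 1 (Price of Fragmentation).** Let $\mathrm{OPT}_k$ be the infimal cost of a policy, and let $\mathrm{OPT}_1$ be the infimal cost when every rider accepts every vehicle. The PoF is $\gamma=\mathrm{OPT}_k-\mathrm{OPT}_1$.

Unlike the ex-post measure of [1], this one charges for vehicles and requires online decisions. Two quantities will govern it. The first is
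$$\Phi=\epsilon^{-1}\log(1+\epsilon\sqrt\theta),$$
read as $\sqrt\theta$ when $\epsilon=0$. Put $x=\epsilon\sqrt\theta$. The inequalities $x/(1+x)\le\log(1+x)\le x/\sqrt{1+x}$ give
$$1+x\le\theta/\Phi^2\le(1+x)^2. \tag{1}$$

The second is an exponent. For $p\in(0,1)^k$, let
$$\beta_i(p)=\max\Big\{0,\ \log\frac{p_i(1-q_i)}{q_i(1-p_i)}\Big\},\qquad \Gamma=\max_p\Big(\sum_i\frac1{\beta_i(p)}\Big)^{-1}. \tag{2}$$
The maximum is over probability vectors $p\ge q$, with $1/0=\infty$. It is positive when $\epsilon>0$. For a duopoly, $\beta_1+\beta_2$ is constant on this set, so
$$\Gamma=\tfrac14\log\frac{(1-q_1)(1-q_2)}{q_1q_2}.$$

We write $\mathbf e_i$ for a unit vector, $|r|$ for the sum of the coordinates of $r$, and $\Delta_b$ for the set of nonnegative integer vectors with $|r|=b$.

## 3 Warm up: A Duopoly at a Single Station

Take two equal firms, $\epsilon>0$, and one station holding $b=2m$ vehicles. In each step a vehicle arrives, whose owner $I$ is uniform and independent of the past. Then one rider departs, in a vehicle of firm $J$.

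Consider the *largest-stock rule*. It gives a loyal rider her own firm whenever possible, and gives a multi-homing rider the firm with more idle vehicles. Let $R$ and $R'$ be the numbers of firm 1 vehicles before and after a step, and put $\kappa=(1+\epsilon)/(1-\epsilon)$.

**Proposition 1.** *In steady state, $\mathbb P(R=r)\propto\kappa^{\min(r,b-r)}$, and the miss probability is*
$$\frac{\epsilon(1-\epsilon)}{2(\kappa^{m}-1+\epsilon)}. \tag{3}$$
*Moreover, $J$ is uniform and independent of $R'$.*

*Proof.* For $r<m$, the chain moves from $r$ to $r+1$ with probability $(1+\epsilon)/4$, and back with probability $(1-\epsilon)/4$. The upper half is symmetric. This gives the stationary law, with normalizing constant $Z=(\kappa^m-1+\epsilon)/\epsilon$.

A miss requires that one firm has no vehicle, that the arrival belongs to the other firm, and that the rider is loyal to the absent one. This has probability $2\cdot Z^{-1}\cdot\frac12\cdot\frac{1-\epsilon}2$.

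Let $W=R+\mathbf 1_{I=1}=R'+\mathbf 1_{J=1}$. Since $R$ and $R'$ have the same law, computing $\mathbb P(W\ge j)$ in both ways gives $\mathbb P(W=j,I=1)=\mathbb P(W=j,J=1)$. Hence $(R',J)$ has the same law as $(R,I)$. ∎

So the station steers its own stock while emitting vehicles that look unsteered. This suggests that stations can be connected without interfering. For the largest-stock rule, however, the property breaks down once arrivals can come in bursts.

**Proposition 2.** *Take two equal firms and fix $0<\epsilon<1$. Consider any emulation that assigns riders by the largest-stock rule. For all large $b$, there is a schedule on which some ride is missed with probability at least $c/b$, where $c>0$ depends only on $\epsilon$.*

The proof is in Appendix A.2. A station with a large stock overreacts and sends a long biased stream to its neighbor. The remedy is to make the independence in Proposition 1 the definition of the rule.

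## 4 Price of Fragmentation: The General Network Setting

### 4.1 The emulation rule

We describe the rule in a more general setting. Vehicles have $K\ge2$ types. Each movement $a$ has an independent, nonempty set $A_a$ of acceptable types, whose law is known at its departure. Put $q_a(S)=\mathbb P(A_a\subseteq S)$. For a probability vector $s$ on types, let
$$\Psi_a(s)=\max_S\,\big(q_a(S)-s(S)\big).$$
By the max-flow min-cut theorem, $\Psi_a(s)$ is the least value of $\mathbb P(J\notin A_a)$ over couplings of $A_a$ with a type $J\sim s$. The function $\Psi_a$ is convex. For the riders of Section 2, the types are the firms and $\Psi_a(s)=\sum_i(q_i-s_i)_+$.

The rule has two parameters: a probability vector $p$ on types, and a distribution $\pi$ on $\Delta_b$. Define $\pi_0=\pi$ and
$$\pi_n(r)=\sum_ip_i\,\pi_{n-1}(r-\mathbf e_i),\qquad s^n_i(r)=\frac{p_i\,\pi_{n-1}(r-\mathbf e_i)}{\pi_n(r)}. \tag{4}$$
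Thus $\pi_n$ is the law of the type counts of a reserve drawn from $\pi$, together with $n$ vehicles of independent types drawn from $p$.

**Rule $(p,\pi)$.**

1. Initially, give the monopolist's vehicles independent types with law $p$. Draw the type counts of each station's spares independently from $\pi$.
2. At a departure $a$ from $v$, let $R_v$ be the vector of idle vehicles at $v$, counted by type. Send a vehicle of type $J\sim s^{n_v}(R_v)$, coupled optimally with $A_a$.

Since $s_i^n(r)=0$ when $r_i=0$, the chosen vehicle is always present.

**Theorem 1 (Product form).** *Run rule $(p,\pi)$ on any schedule. After any number of events, the vectors $R_v$ and the types of the vehicles in motion are mutually independent. Each $R_v$ has law $\pi_{n_v}$, and each type has law $p$. Every ride $a$ is missed with probability at most*
$$\delta_a(p,\pi)=\mathbb E\,\Psi_a\big(s^1(W)\big),\qquad W\sim\pi_1.$$

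*Proof.* The first claim holds initially. An arrival at $w$ adds an independent type with law $p$ to $R_w$, which turns $\pi_{n_w}$ into $\pi_{n_w+1}$.

Consider a departure from $v$ with $n_v=n$. The rider's preference is fresh, so given the entire past, $J$ has law $s^n(R_v)$. Hence $(R_v-\mathbf e_J,J)$ is independent of the other stations and moving vehicles, and
$$\mathbb P(R_v-\mathbf e_J=r,\ J=i)=\pi_n(r+\mathbf e_i)\,s_i^n(r+\mathbf e_i)=p_i\,\pi_{n-1}(r).$$
This proves the first claim by induction.

The miss probability at this departure is $\mathbb E\,\Psi_a(s^n(R))$ with $R\sim\pi_n$. Write $W=B+\mathbf e_I$ and $R=W+Y$, where $B\sim\pi$, $I\sim p$ and $Y\sim\mathrm{Multinomial}(n-1,p)$ are independent. By (4), $s^1(W)$ is the conditional law of $I$ given $W$, and $s^n(R)$ is its conditional law given $R$. As $Y$ is independent of $(W,I)$, we have $s^n(R)=\mathbb E[s^1(W)\mid R]$. Jensen's inequality completes the proof. ∎

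The bound no longer involves the network or the schedule. It remains to choose $\pi$. We want the reserve to mask the type of a single vehicle, so that $s^1$ stays close to $p$, and we want it rarely to run out of any type.

**Theorem 2 (Emulation under general flexibility).** *Let $p$ have positive coordinates and let $0\le\beta\le1$. Suppose that for every ride $a$ and every nonempty proper set $S$ of types,*
$$\frac{q_a(S)}{1-q_a(S)}\le e^{-\beta}\frac{p(S)}{1-p(S)}. \tag{5}$$
*Take $\pi(r)\propto e^{\beta\min_jr_j}$. Then, on every schedule, every ride is missed with probability at most*
$$\frac{C_K}{b+1}\,e^{-\beta b/2K},\qquad C_K=e\,2^{K-1}K!.$$

*Proof.* If $r\in\Delta_{b+1}$ has no zero coordinate, the numbers $\pi(r-\mathbf e_j)$ are within a factor $e^\beta$ of each other. The odds of any $S$ under $s^1(r)$ are then at least $e^{-\beta}$ times its odds under $p$. By (5), $\Psi_a(s^1(r))=0$. Therefore
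$$\delta_a(p,\pi)\le\mathbb P(\min_jW_j=0)\le\pi\{r:\min_jr_j=0\}\le K(b+1)^{K-2}/Z,$$
where $Z$ is the normalizing constant of $\pi$.

At least $(b/2+1)^{K-1}/(K-1)!$ vectors in $\Delta_b$ have all coordinates at least $\lfloor b/2K\rfloor$. Each contributes at least $e^{\beta b/2K-1}$ to $Z$. ∎

Condition (5) holds with $\beta=\epsilon$ for both forms of multi-homing.

* **Riders.** Take $K=k$ and $p=\rho$. Then $q_a(S)=(1-\epsilon)p(S)$ for proper $S$. Each firm makes each movement with probability exactly $\rho_i$, so market shares are preserved.
* **Drivers.** Let every rider be loyal, with probabilities $\rho_i$, and add a shared type $*$ that all riders accept. Take $K=k+1$, $p_*=\epsilon>0$ and $p_i=(1-\epsilon)\rho_i$. If $*\notin S$, then $q_a(S)=0$. Otherwise $p(S)\ge q_a(S)$ and $1-p(S)=(1-\epsilon)(1-q_a(S))$.

### 4.2 Optimality of the rule

We now return to the riders of Section 2. Here the bound in Theorem 1 is
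$$\delta(p,\pi)=\sum_{r\in\Delta_{b+1}}\sum_i\big(q_i\pi_1(r)-p_i\pi(r-\mathbf e_i)\big)_+ .$$

**Theorem 3 (The network is no harder than one station).**

*(a) Let $\epsilon>0$. There are $c,C>0$, depending only on $q$, such that for all $b\ge0$,*
$$c\,(b+1)^{-2}e^{-\Gamma b}\le\delta_b^*\le C\,(b+1)^{k-2}e^{-\Gamma b}.$$

*(b) For $k=2$, all $\epsilon\in[0,1)$ and all $b\ge0$, we have $\delta_b^*=\min_{p,\pi}\delta(p,\pi)$.*

*Proof of the upper bounds.* Theorem 1 gives the upper bound in (b). For (a), let $p$ attain the maximum in (2), write $\beta_i=\beta_i(p)$, and take
$$\pi(r)=Z^{-1}\exp\big(\min_j\beta_jr_j\big).$$
Removing $\mathbf e_j$ from a vector lowers the exponent by an amount between $0$ and $\beta_j$. So if $r\in\Delta_{b+1}$ has $r_i\ge1$, then
$$s_i^1(r)\ge\frac{p_ie^{-\beta_i}}{p_ie^{-\beta_i}+1-p_i}=q_i.$$
If $r_i=0$, then $s^1_i(r)=0$. Hence
$$\delta(p,\pi)=\sum_iq_i(1-p_i)\,\pi\{r:r_i=0\}\le(b+1)^{k-2}/Z. \tag{6}$$
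Since $\sum_i\Gamma/\beta_i=1$, some $r\in\Delta_b$ has $r_i\ge\lfloor\Gamma b/\beta_i\rfloor$ for all $i$. Thus $Z\ge\exp(\Gamma b-\max_i\beta_i)$. ∎

The lower bounds are proved in Appendix A.1, on a single station with unpredictable travel times. For two equal firms and $b=2m$, the equality in (6) reduces to (3). So (3) bounds the miss probability on every schedule. Taking $\epsilon=1/3$ and $b=14$ gives the example in the introduction.

### 4.3 The Price of Fragmentation

Fix $\bar\tau>0$. Say that a market has *intensity at most $\theta$* if, in expectation and in the long run, it has at most $N\theta$ requests per unit time, and the trips requested per unit time have total duration at most $N\theta\bar\tau$.

**Theorem 4 (Worst-case PoF).** *Consider markets with $N$ stations and intensity at most $\theta\ge1$.*

*(a) Every such market has $\gamma\le CN\Phi$, where $C$ depends only on $k,h,\ell,\bar\tau$.*

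*(b) For fixed $\rho$ and $\epsilon>0$, every such market has $\gamma\le(1+o(1))\,hN\log\theta/\Gamma$ as $\theta\to\infty$, uniformly in the market.*

*(c) Let $\epsilon>0$, $\bar\tau=1$ and $\ell>h$. For integer $\theta\to\infty$, there are one-station markets with $\gamma\ge(1-o(1))\,h\log\theta/\Gamma$.*

*Proof of (a) and (b).* Emulate any policy of the monopolist. The spares cost $hNb$. A missed ride costs $\ell$ plus its duration, and the bound on its probability holds conditionally on all requests and travel times. Therefore, for every $b$,
$$\gamma\le N\big(hb+(\ell+\bar\tau)\,\theta\,\delta_b^*\big).$$

For (a), take $b=\lceil4k\Phi\rceil$, and note that $\Phi\ge\log2$. Theorem 2 and (1) give
$$\theta\delta_b^*\le \frac{C_k\,\theta}{\Phi\,(1+\epsilon\sqrt\theta)^2}\le C_k\Phi.$$

For (b), take $b=\lceil(1+\zeta)\log\theta/\Gamma\rceil$ with any fixed $\zeta>0$. Then $\theta\delta_b^*\to0$ by Theorem 3(a). ∎

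Part (c) is proved in Appendix A.1.

The order $\Phi$ is not special to a worst-case example. To see this, we add time to the model of [1].

**Stationary networks.** Fix deterministic travel times $\tau_{vw}>0$ and demand rates $\Lambda_{vw}\ge0$ for all $v\ne w$, with $\Lambda\ne0$. Requests on route $(v,w)$ occur at the positive multiples of $1/(\theta\Lambda_{vw})$. As in [1], total demand is thus deterministic and only its split is random. Empty trips are allowed between all stations. We assume $\ell>(1+2h)\tau_{\max}$, so that every rider is worth serving, and write $\gamma^\theta$ for the PoF.

The rebalancing cost of [1] is
$$RC(\Lambda)=\min\Big\{\sum\tau_{vw}x_{vw}: x\ge0,\ \Lambda+x\text{ a circulation}\Big\}.$$
By duality,
$$RC(\Lambda)=\max\Big\{\sum\Lambda_{vw}(\alpha_w-\alpha_v):\alpha_v-\alpha_w\le\tau_{vw}\text{ for all }v\neq w\Big\}. \tag{7}$$

**Theorem 5 (The PoF of every network).** *For every stationary network and all shares $\rho$, there are $c,C,\theta_0>0$ such that, for all $\theta\ge\theta_0$ and $0\le\epsilon\le1/2$,*
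$$c\,\Phi\le\gamma^\theta\le C\,\Phi.$$

The upper bound is Theorem 4(a), since multiplying $\theta$ by a constant changes $\Phi$ by at most a constant factor. The lower bound is proved in Appendix A.3.

At $\epsilon=0$ the theorem gives $\gamma^\theta=\Theta(\sqrt\theta)$ on every network. The fragmentation-resilient regime of [1] is therefore a feature of ex-post mileage, and disappears once vehicles are paid for.

### 4.4 Heterogeneous market shares

When shares depend on the route, a common $p$ satisfying (5) need not exist. We instead round a fractional division of the schedule.

A *fractional plan* assigns a probability vector $f_a$ on firms to each movement and to each of the monopolist's initial vehicles. It must keep every *fractional stock* nonnegative. The fractional stock of a station is the sum of the vectors of its initial vehicles and arrivals so far, minus those of its departures so far.

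**Theorem 6 (Online rounding).** *Consider a schedule with at most $T$ departures, a fractional plan $f$, and $\eta,\delta\in(0,1)$. Suppose that, independently, the rider of each ride $a$ is loyal to firm $i$ with probability $q_{a,i}\le(1-\eta)f_{a,i}$, and otherwise multi-homes. Give each firm*
$$b_0=\lceil2k\eta^{-1}\log(2kT/\delta)\rceil$$
*spares at each station. Then an emulation that learns $f_a$ and $q_a$ only at departure $a$ misses no ride at all, with probability at least $1-\delta$.*

*Proof.* Put $g_a=(1-\eta)f_a+(\eta/k)\mathbf 1$. Its fractional stock $G_v$ has all coordinates at least $\eta n_v/k$. Draw the owners of the monopolist's initial vehicles independently from their vectors $g_a$. Define
$$\xi_v=R_v-b_0\mathbf 1-G_v,\qquad d_v=n_v+kb_0/\eta.$$
The coordinates of $\xi_v$ sum to zero. For a movement in progress with owner $J_a$, put $y_a=\mathbf e_{J_a}-g_a$.

At a departure $a$ from $v$, we *stop* if $\|\xi_v\|_\infty\ge\eta d_v/k$. Otherwise every firm has a vehicle present, because
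$$R_{v,i}>b_0+\eta n_v/k-\eta d_v/k=0.$$
Moreover, $s=g_a+\xi_v/d_v$ is a probability vector with $s\ge q_a$. So we can draw $J_a\sim s$ without a miss.

Let $E$ be the event that we have not yet stopped. We claim that after any number of events, for all vectors $\lambda_v,\lambda_a\in\mathbb R^k$,
$$\mathbb E\Big[\mathbf 1_E\exp\Big(\sum_v\langle\lambda_v,\xi_v\rangle+\sum_a\langle\lambda_a,y_a\rangle\Big)\Big]\le\exp\Big(\tfrac12\sum_vd_v\|\lambda_v\|_2^2+\tfrac12\sum_a\|\lambda_a\|_2^2\Big). \tag{8}$$
Here $a$ ranges over the movements in progress.

By Hoeffding's lemma, $\mathbb E\exp\langle\lambda,\mathbf e_J-s\rangle\le\exp(\|\lambda\|_2^2/4)$ whenever $J\sim s$. This gives (8) initially. An arrival of $a$ at $w$ adds $y_a$ to $\xi_w$ and one to $d_w$, so (8) follows from its previous instance with $\lambda_a=\lambda_w$.

At a departure, write $d=d_v\ge2$ and $y_a=\xi_v/d+z$, where $z=\mathbf e_{J_a}-s$. The new discrepancy is $\xi_v-y_a$. With $\bar\lambda=(1-1/d)\lambda_v+\lambda_a/d$, we have
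$$\langle\lambda_v,\xi_v-y_a\rangle+\langle\lambda_a,y_a\rangle=\langle\bar\lambda,\xi_v\rangle+\langle\lambda_a-\lambda_v,z\rangle.$$
Apply Hoeffding's lemma to $z$ conditionally on the past, and then the previous instance of (8) with $\bar\lambda$ at $v$. The induction closes because $1-1/d\ge1/2$ and
$$d\|\bar\lambda\|_2^2+(1-1/d)\|\lambda_a-\lambda_v\|_2^2=(d-1)\|\lambda_v\|_2^2+\|\lambda_a\|_2^2.$$

By (8) and Chernoff's bound, the probability of stopping at a given departure is at most
$$2k\exp(-\eta^2d_v/2k^2)\le2k\exp(-\eta b_0/2k)\le\delta/T.$$
A union bound finishes the proof. ∎

Now take a stationary network in which a rider on route $(v,w)$ is loyal to firm $i$ with probability $(1-\epsilon)\rho^i_{vw}$. The shares $\rho^i_{vw}$ are positive and sum to one on each route. Define
$$L(\epsilon)=\min\Big\{\sum_iRC(y^i):\ \sum_iy^i=\Lambda,\ \ y^i_{vw}\ge(1-\epsilon)\rho^i_{vw}\Lambda_{vw}\Big\}-RC(\Lambda).$$
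This is the value of a linear program, and it is continuous, nonincreasing and nonnegative. The number $L(0)$ is the coefficient of linear growth in [1]. Let $\epsilon^*$ be the smallest zero of $L$. Taking each $y^i$ proportional to $\Lambda$ shows that
$$\epsilon^*\le1-\Big(\sum_i\max_{v,w}\rho^i_{vw}\Big)^{-1}.$$

**Theorem 7 (Phase transition in flexibility).** *Fix such a network and $0<\epsilon<1$. As $\theta\to\infty$, we have $\gamma^\theta/\theta\to(1+h)L(\epsilon)$. In particular, $\gamma^\theta=\Theta(\theta)$ if $\epsilon<\epsilon^*$. If $\epsilon>\epsilon^*$, then $\gamma^\theta=\Theta(\log\theta)$.*

The proof is in Appendix A.4.

## 5 Insights and Policy Recommendations

### 5.1 Insights

Under uniform shares, multi-homing begins to matter when $\epsilon$ exceeds about $1/\sqrt\theta$. The larger the market, the smaller the flexible share it needs. The firms need not share vehicles, and the market maker needs only local counts once the monopolist's schedule is given.

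How the flexibility is used also matters. Sending every flexible rider to the best-stocked firm can lose the exponential guarantee (Proposition 2).

Geographic specialization is a different kind of problem. Below $\epsilon^*$, no dispatch rule avoids a loss proportional to demand. A regulator can compute $\epsilon^*$ from travel times, origin-destination rates and market shares.

### 5.2 Extensions

Our guarantees are per station, so they are strongest when pickups are aggregated. They do not cover door-to-door pickup distances or pooled rides. We also assume independent preferences with known probabilities, and firms that follow the market maker. Pricing and strategic behavior remain outside the model. Finally, for $k\ge3$ we determine $\delta_b^*$ only up to a polynomial factor in $b$.

## 6 Conclusions

In a station-based market with uniform shares, any fixed fraction of multi-homing riders lets competing fleets follow a monopolist's schedule at a logarithmic extra cost. The mechanism is a local rule that preserves an exact product form under arbitrary demand. It attains the optimal worst-case constant, and for a duopoly it is exactly minimax among emulations. With route-dependent shares on a stationary network, a logarithmic price is attainable once flexibility passes a computable threshold.

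## References

[1] T. Séjourné, S. Samaranayake, S. Banerjee. The price of fragmentation in mobility-on-demand services. *Proc. ACM Meas. Anal. Comput. Syst.* 2(2), 2018. arXiv:1711.10963.

[2] D. Kondor, I. Bojic, G. Resta, F. Duarte, P. Santi, C. Ratti. The cost of non-coordination in urban on-demand mobility. *Scientific Reports* 12, 2022.

[3] Y. Zhou, H. Yang, J. Ke, H. Wang, X. Li. Competition and third-party platform-integration in ride-sourcing markets. *Transportation Research B* 159, 2022.

[4] G. Jiao, M. Ramezani. A real-time cooperation mechanism in duopoly e-hailing markets. *Transportation Research C* 162, 2024.

[5] W. Jordan, S. Graves. Principles on the benefits of manufacturing process flexibility. *Management Science* 41(4), 1995.

[6] J. Tsitsiklis, K. Xu. On the power of (even a little) resource pooling. *Stochastic Systems* 2(1), 2012.

[7] G. Eppen. Effects of centralization on expected costs in a multi-location newsboy problem. *Management Science* 25(5), 1979.

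[8] S. Banerjee, Y. Kanoria, P. Qian. State dependent control of closed queueing networks with application to ride-hailing. arXiv:1803.04959, 2018.

[9] Y. Kanoria, P. Qian. Blind dynamic resource allocation in closed networks via mirror backpressure. arXiv:1903.02764, 2019.

[10] P. Burke. The output of a queuing system. *Operations Research* 4(6), 1956.

[11] F. Kelly. *Reversibility and Stochastic Networks.* Wiley, 1979.

[12] S. Li, A. Khisti, A. Mahajan. Information-theoretic privacy for smart metering systems with a rechargeable battery. *IEEE Trans. Inf. Theory* 64(5), 2018.

[13] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.* 41(6), 2012.

[14] R. Alweiss, Y. P. Liu, M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

## A Proofs of Results

### A.1 Lower bounds in Theorems 3 and 4

**The market.** There is one station, and requests for round trips occur at times $1/M,2/M,\dots$. Just before each request after the first $M$, one of the $M$ outstanding requests ends, chosen uniformly at random. The vehicle sent with it, if any, becomes idle. There are no other trips. This market has intensity $M$ with $\bar\tau=1$. A monopolist with $M$ vehicles serves everyone, so $\mathrm{OPT}_1\le hM$.

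**A stationary step.** Fix a policy with $m_i$ vehicles of firm $i$, and let $\delta$ be the lower limit of its expected fraction of unserved riders. If ownership is random, we condition on $m$. By Fatou's lemma, some value of $m$ has $\delta$ no larger than the unconditional lower limit.

In one step, let $R$ be the vector of idle vehicles, $I$ the owner of the returning vehicle, $A$ the rider's preference, and $J$ the owner of the vehicle sent. The value $0$ means no vehicle, and $\mathbf e_0=0$. Put $W=R+\mathbf e_I$.

Average the law of $(R,I,A,J)$ over the first $T$ steps. Pass to a limit along a subsequence that attains $\delta$, which is possible because the state space is finite. In the limit:

* $\mathbb P(I=i\mid R)=(m_i-R_i)/M$ for $i\ge1$;
* $A$ is independent of $(R,I)$, and $\mathbb P(J\notin A)=\delta$;
* $W-\mathbf e_J$ has the same law as $R$.

Computing $\mathbb P(W_i\ge j)$ in two ways, as in Proposition 1, gives
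$$\mathbb P(W_i=j,\ J=i)=\mathbb P(W_i=j,\ I=i). \tag{9}$$
Summing over $j$ shows that $I$ and $J$ have the same law. Put $p_i=m_i/M$. Since $\mathbb P(J=i)\ge q_i-\delta$ and $\mathbb P(J=0)\le\delta$,
$$p_i\ge q_i-\delta,\qquad\mathbb E|R|\le|m|-M+\delta M. \tag{10}$$

Let $\varphi_i(j)=\mathbb P(R_i=j)$. By (9),
$$\begin{aligned}\delta&\ge q_i\,\mathbb P(W_i=j)-\mathbb P(W_i=j,J=i)\\&=q_i\,\mathbb P(W_i=j,I\ne i)-(1-q_i)\,\mathbb P(W_i=j,I=i)\\&\ge q_i(1-p_i)\varphi_i(j)-(1-q_i)p_i\,\varphi_i(j-1).\end{aligned}$$
If $p\in(0,1)^k$, iterating from $\varphi_i(-1)=0$ gives, for real $z\ge0$,
$$\mathbb P(R_i\le z)\le\frac{(z+1)^2e^{\beta_i(p)z}}{q_i(1-p_i)}\,\delta.$$
For any probability vector $\omega$, the event $|R|\le z$ forces $R_i\le\omega_iz$ for some $i$. Hence
$$\mathbb P(|R|\le z)\le(z+1)^2\,\delta\sum_i\frac{e^{\beta_i(p)\omega_iz}}{q_i(1-p_i)}. \tag{11}$$

For any probability vector $\bar p\in(0,1)^k$, we can choose $\omega$ so that $\omega_i\beta_i(\bar p)\le\Gamma$ for all $i$. If some $\beta_i(\bar p)=0$, take $\omega=\mathbf e_i$. Otherwise take $\omega_i\propto1/\beta_i(\bar p)$.

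**Proof of the lower bounds in Theorem 3.** Suppose an emulation misses every ride of every schedule with probability at most $\delta_0$. Apply it to the monopolist above. Then $\delta\le\delta_0$, $|m|=M+b$, $|R|=b$, and $I,J\ne0$. Let $M\to\infty$ along a subsequence on which $m/M\to\bar p$ and the law of $(R,I,A,J)$ converges.

For (a), we may assume $\delta_0\le q_{\min}/2$, since otherwise the bound is immediate. By (10), both $\bar p_i$ and $1-\bar p_i$ are at least $q_{\min}/2$. Taking $z=b$ in (11) and passing to the limit gives
$$1\le2k\,q_{\min}^{-2}(b+1)^2e^{\Gamma b}\delta_0.$$

For (b), let $\pi$ be the limiting law of $R$. In the limit, $I\sim\bar p$ is independent of $R$, so $W\sim\pi_1$. When $k=2$, the coordinate $W_1$ determines $W$. So (9) says that $J$, like $I$, has conditional law $s^1(W)$ given $W$. Since $A$ is independent of $W$,
$$\delta_0\ge\mathbb E\sum_i\big(q_i-s_i^1(W)\big)_+=\delta(\bar p,\pi).$$
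The minimum in (b) exists by compactness. ∎

**Proof of Theorem 4(c).** Take $M=\theta$. After conditioning on $m$ as above, a policy's cost exceeds $\mathrm{OPT}_1$ by at least
$$G=h(|m|-M)+\ell M\delta\ \ge\ h\,\mathbb E|R|+(\ell-h)M\delta,$$
where the inequality uses (10).

Suppose that $G\le(1-2\zeta)h\log M/\Gamma$ along a sequence $M\to\infty$, for some $\zeta\in(0,1/2)$. Then $\delta=O(\log M/M)$ and $|m|/M\to1$. Along a subsequence, $m/M$ tends to a probability vector $\bar p\ge q$.

Put $z=(1-\zeta)\log M/\Gamma$. Markov's inequality gives $\mathbb P(|R|\le z)\ge\zeta$. But (11), with $\omega$ chosen for $\bar p$, bounds this probability by $M^{-\zeta+o(1)}$. This is a contradiction. ∎

### A.2 Proof of Proposition 2

Let $2n$ vehicles leave station 0 for station 1, and let a uniformly random half of them arrive first. Next repeat the following $b^2$ times: a ride goes from station 1 to station 2, and then a ride leaves station 2. The monopolist starts with no vehicles at stations 1 and 2.

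For $n$ large compared with $b$, with probability at least $1/2$ one firm leads the other by more than $b^2$ vehicles at station 1 after the first $n$ arrivals. Indeed, if each firm owns at least a quarter of the $2n$ vehicles, the hypergeometric count has point probabilities $O(n^{-1/2})$. Otherwise the lead is linear in $n$ with high probability.

On this event the lead persists through all $b^2$ departures. Vehicles of the trailing firm therefore reach station 2 only with riders loyal to that firm. Station 2 thus misses at least $B'-B-b$ rides, where $B$ and $B'$ are independent $\mathrm{Bin}(b^2,(1-\epsilon)/2)$ variables. By the central limit theorem, $\mathbb E(B'-B-b)_+\ge2cb$ for some $c>0$ and all large $b$. Averaging over the $b^2$ rides and over the random schedule proves the claim. ∎

### A.3 Proof of the lower bound in Theorem 5

Put $F=h\sum\Lambda_{vw}\tau_{vw}+(1+h)RC(\Lambda)$.

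**The monopolist.** Let $x$ be an optimal rebalancing flow. Serve every request, and send evenly spaced empty trips at rates $\theta x_{vw}$. Start station $v$ with
$$\Big\lceil\theta\sum_w(\Lambda+x)_{wv}\tau_{wv}\Big\rceil+4N \tag{12}$$
vehicles. At most $2N$ streams enter $v$ and at most $2N$ leave it, and each stays within one vehicle of its mean. As $\Lambda+x$ is a circulation, the stock never becomes negative. Hence $\mathrm{OPT}_1\le\theta F+O(1)$.

**A station where all slack is costly.** Take an optimal $\alpha$ in (7). Let $\underline\alpha$ be its minimum over stations with outgoing demand, attained at $v_0$. Replacing $\alpha$ by $\max(\alpha,\underline\alpha)$ preserves feasibility and does not lower the objective. So we may assume that $v_0$ minimizes $\alpha$ over all stations.

Consider any policy, with $m$ vehicles in total. Up to time $T$, let $Y_{vw}$ and $X_{vw}$ count the served rides and empty trips started, $U_T$ the unserved riders, and $X^0_T$ the empty trips from $v_0$. Let $Q(t)$ be the number of idle vehicles at $v_0$.

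Each vehicle follows a walk, so $\sum(Y+X)_{vw}(\alpha_v-\alpha_w)=O(m)$. Therefore
$$\sum X_{vw}\tau_{vw}\ge\sum Y_{vw}(\alpha_w-\alpha_v)+\tau_{\min}X_T^0-O(m).$$
Accounting for the vehicles' time gives
$$mT\ge\sum(Y+X)_{vw}\tau_{vw}+\int_0^TQ-O(m). \tag{13}$$
Since $h\tau_{vw}+(1+h)(\alpha_w-\alpha_v)\le(1+2h)\tau_{\max}$, the payment up to time $T$ is at least
$$\theta TF+\big(\ell-(1+2h)\tau_{\max}\big)U_T+\tau_{\min}X^0_T+h\int_0^TQ-O(m+1).$$
Thus the policy costs at least $\theta F+c\bar H$, where $c>0$ depends only on the network and the cost parameters, and
$$\bar H=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[U_T+X_T^0+\int_0^TQ\Big].$$
The same argument shows that $\mathrm{OPT}_1\ge\theta F$. It remains to bound $\bar H$ from below.

**Short windows.** Let $\lambda=\sum_w\Lambda_{v_0w}$, and take $u<\min(1,\tau_{\min})$. The number $D$ of requests at $v_0$ in $(t,t+u]$ is deterministic and within $N$ of $\theta\lambda u$.

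Let $S_i$ count the vehicles of firm $i$ that are idle at $v_0$ at time $t$ or arrive there during the window. Because $u<\tau_{\min}$, the history up to $t$ determines $S_i$, and each such vehicle serves at most one rider in the window. Conservation of vehicles gives
$$\sigma(t):=\Big(\sum_iS_i-D\Big)_+\le Q(t+u)+X^0_{t+u}-X^0_t.$$

Suppose that $\bar H<H$. Averaged over $t$, we then have $\mathbb E\sigma(t)\le H$, and so $\mathbb P(\sigma(t)\le2H)\ge1/2$. The average expected loss per window is at most $uH$. Hence, if the conditional expected loss in a window is at least $\phi$ whenever $\sigma(t)\le2H$, then
$$\phi\le2uH. \tag{14}$$

**Choice of the window.** Let $x=\epsilon\sqrt\theta$ and $g=\log(2+x)$. As $\Phi$ decreases in $\epsilon$, for $\theta\ge4$ we have
$$g\le\log(1+\sqrt\theta)\le\Phi\le\sqrt\theta,\qquad\epsilon\Phi\le g.$$
For a small constant $\eta>0$, put
$$H=\eta^2\Phi,\qquad\bar D=\eta\Phi^2/g,\qquad u=\bar D/(\theta\lambda).$$
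Then $u\le\eta/(\lambda\log2)$ is admissible and $H\le\eta\bar D$. Also $\bar D\ge\eta\Phi\to\infty$ uniformly in $\epsilon$, so $\bar D/2\le D\le2\bar D$ for large $\theta$.

Suppose that $\bar H<H$. When $\sigma(t)\le2H$, some firm has $S_i\le\rho_i(D+2H)\le q_iD+z$, where $z=\epsilon\rho_iD+2H$. Our choices give
$$z^2/D\le2\epsilon^2D+8H^2/D\le20\eta g.$$
They also give $q_iD+z+2\sqrt D<D$, for small $\eta$ and large $\theta$.

We use the standard consequence of Stirling's formula that, for $0<j<D$,
$$\mathbb P(\mathrm{Bin}(D,q_i)=j)\ge\frac1{\sqrt{2D}}\exp\Big(-\frac{(j-q_iD)^2}{Dq_i(1-q_i)}\Big).$$
Sum this over the integers $j$ with $\sqrt D\le j-q_iD-z\le2\sqrt D$. The firm's expected loss satisfies
$$\mathbb E\big(\mathrm{Bin}(D,q_i)-q_iD-z\big)_+\ge c_1\sqrt{\bar D}\,(2+x)^{-C_1\eta},$$
where $c_1$ and $C_1$ depend only on $\rho$.

Take $\eta\le\min(\log2,1/C_1)$, so that $\sqrt{\bar D}\le\Phi$. By (14) and (1),
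$$\eta^2\Phi=H\ge\frac{c_1\lambda\theta}{2\sqrt{\bar D}\,(2+x)}\ge\frac{c_1\lambda}2\cdot\frac{1+x}{2+x}\,\Phi\ge\frac{c_1\lambda}4\,\Phi.$$
This is false for small $\eta$. Hence $\bar H\ge\eta^2\Phi$ for every policy, and $\gamma^\theta\ge c\eta^2\Phi-O(1)$. Since $\Phi\to\infty$ uniformly in $\epsilon$, the lower bound follows. ∎

### A.4 Proof of Theorem 7

**Upper bound.** Fix $0\le\epsilon'<\epsilon$. Let $(y^i)$ attain $L(\epsilon')$, let $x^i$ be an optimal rebalancing flow for $y^i$, and put $x=\sum_ix^i$. Consider the schedule that serves all requests and sends evenly spaced empty trips at rates $\theta x_{vw}$.

Give rides on $(v,w)$ the vector $(y^i_{vw}/\Lambda_{vw})_i$, and empty trips the vector $(x^i_{vw}/x_{vw})_i$. For each $i$, place the number of vehicles given by (12) for $y^i+x^i$ at each station, with vector $\mathbf e_i$. As in A.3, all fractional stocks stay nonnegative, whatever the starting time. This schedule costs $\theta F+(1+h)L(\epsilon')\theta+O(1)$.

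Theorem 6 applies with $\eta=(\epsilon-\epsilon')/(2(1-\epsilon'))$. Run it in epochs of length $\theta$, with $T=O(\theta^2)$ and $\delta=1/\theta$. This needs $O(\log\theta)$ spares. If a run stops, serve nobody for the rest of that epoch.

After each epoch, pause for time $2\tau_{\max}$ and return every vehicle to its initial station. Owners are drawn only once, but each epoch starts from the same initial distribution, so it stops with probability at most $1/\theta$. A pause costs $O(\theta)$ and a stop costs $O(\theta^2)$. Together they add $O(1)$ per unit time. Since $\mathrm{OPT}_1\ge\theta F$,
$$\gamma^\theta\le(1+h)L(\epsilon')\theta+O(\log\theta).$$
Letting $\epsilon'\uparrow\epsilon$ gives $\limsup\gamma^\theta/\theta\le(1+h)L(\epsilon)$. If $\epsilon>\epsilon^*$, the choice $\epsilon'=\epsilon^*$ gives $\gamma^\theta=O(\log\theta)$.

**Linear lower bound.** Consider any policy with $m$ vehicles, and let $Y^i$ count the rides served by firm $i$ up to time $T$. By (7) and the walk argument of A.3, that firm drives empty for at least $RC(Y^i)-O(m)$ time units.

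Credit each unserved rider to a firm she accepts, obtaining counts $\tilde Y^i$. Each added ride raises $RC$ by at most $\tau_{\max}$. By (13) and $\ell>(1+2h)\tau_{\max}$, the payment up to time $T$ is at least
$$h\theta T\sum\Lambda_{vw}\tau_{vw}+(1+h)\sum_iRC(\tilde Y^i)-O(m+1).$$
Every limit point of $(\mathbb E\tilde Y^i/(\theta T))_i$ is feasible for the program defining $L(\epsilon)$. By (7), $RC$ is convex, continuous and homogeneous. Jensen's inequality therefore gives $\mathrm{OPT}_k\ge\theta F+(1+h)L(\epsilon)\theta$. Combining this with $\mathrm{OPT}_1\le\theta F+O(1)$ proves the limit.

**Logarithmic lower bound.** The argument of A.3 up to (14) does not use uniform shares. Let $\underline q=(1-\epsilon)\min\rho^i_{vw}>0$. Take $H=\eta\log\theta$ and $u=(2H+N+1)/(\theta\lambda)$, so that $2H<D\le2H+2N+1$.

Suppose that $\bar H<H$. When $\sigma(t)\le2H$, some firm has $S_i\le(D+2H)/2<D$. With probability at least $\underline q^{D}$, all $D$ riders are loyal to that firm, and at least one is lost. By (14),
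$$\underline q^{\,2H+2N+1}\le2uH=O(\log^2\theta/\theta).$$
This fails for large $\theta$ if $2\eta\log(1/\underline q)<1$. Hence $\bar H\ge\eta\log\theta$ for every policy, and $\gamma^\theta=\Omega(\log\theta)$. ∎
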